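\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\X{\mathbf{X}}
\def\A{\mathbf{A}}
\def\R{\mathbb{R}}

\begin{document}

\title[Polynomial argmin by completing a square]{Exact polynomial argmin
representation of discontinuous functions by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Henrion, Korda and Lasserre that a
piecewise constant or piecewise polynomial function $f(\x)$, on cells defined
by comparing finitely many polynomials, equals $\arg\min_y p(\x,y)$ for some
polynomial $p$. The proof has three features: (i) The polynomial $p$ is an
explicit product of two factors built from the Lagrange basis. (ii) Its global
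minimizer is found by completing one square, with no derivatives and no study
of critical points. (iii) The domain need not be bounded, and the same formula
handles constant and polynomial pieces.
\end{abstract}

\maketitle

\section{Introduction}

A polynomial cannot jump, but its minimizer with respect to one variable can
jump as the other variables move. This is the reason for modeling a
discontinuous function $f$ on $\X\subset\R^n$ in the form
\begin{equation}\label{eq:argmin}
f(\x)\,=\,\arg\min_{y\in\R}\,p(\x,y),\qquad p\in\R[\x,y].
\end{equation}
The main representation result for this model is due to Henrion, Korda and
Lasserre \cite[Theorem 2.1]{hkl}.\footnote{Our numbering refers to the revised
version of \cite{hkl}, which treats any number of pieces. An earlier version
treats two pieces only.} Split a bounded set $\X$ into $N$ cells according to
which of the polynomials $g_1,\ldots,g_N$ is the smallest, and let $f$ take
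distinct values $c_1,\ldots,c_N$ on these cells. Then there is a polynomial $p$
for which \eqref{eq:argmin} holds on every cell. The statement extends to
polynomial pieces \cite[Corollary 2.2]{hkl}.

\subsection*{Contribution}
We prove this theorem with the polynomial
\begin{equation}\label{eq:intro}
p(\x,y)\,=\,\Big(\sum_{i=1}^N L_i(y)^2-2\Big)\,
\sum_{i=1}^N\big(M-g_i(\x)\big)\,L_i(y)^2,
\end{equation}
where the $L_i$ are the Lagrange polynomials with nodes $c_i$, and the shift
$M$ only serves to make the weights $M-g_i$ positive.
\begin{itemize}
\item The proof is one chain of inequalities, valid for all real $y$ at once.
It uses only the values of the $L_i$ at the nodes and the fact that they have
no other zeros.
\item The set $\X$ is arbitrary, since one may take $M=1+\sum_j g_j^2$.
\item The shift does not depend on the nodes. Polynomial pieces therefore
require nothing more than clearing denominators.
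\end{itemize}
The generalization bound of \cite{hkl} is an independent result, derived there
from scenario optimization, and is not treated here.

\medskip
\noindent{\bf Prior work and novelty.}
Argmin approximants were studied in \cite{marx} for the Christoffel--Darboux
polynomial, and in \cite{hkl} for general polynomials. The only earlier proof
of the theorem that we know is the one in \cite{hkl}. It uses
\begin{equation}\label{eq:hermite}
\sum_{i=1}^N g_i(\x)H_i(y)+K\prod_{i=1}^N(y-c_i)^2,\qquad
H_i(y)=\big(1-2L_i'(c_i)(y-c_i)\big)L_i(y)^2.
\end{equation}
One checks that \eqref{eq:hermite} is coercive in $y$ and that the nodes are
critical points. One then takes $K$ so large that, uniformly in $\x$, every
node is a strict local minimum. Finally one locates the remaining critical
points and shows that they are local maxima. None of these steps occurs below.
We do keep from \cite{hkl} the idea of interpolating the value $g_i(\x)$, up to
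a common shift, at the node $c_i$.

The shape of \eqref{eq:intro} is borrowed from electronic structure
computation. The \emph{orbital minimization method} \cite{mgc,odgm} finds a
lowest eigenvector of a negative definite matrix $H$ by minimizing
$(2-v^\top v)\,v^\top Hv$ without constraints; see \cite[Section 2.1]{lt}.
Formula \eqref{eq:intro} is this function for $H=\mathrm{diag}(g_i(\x)-M)$,
restricted to the curve $v=(L_1(y),\ldots,L_N(y))$, which passes through all
the coordinate vectors. On this curve the Rayleigh quotient is a rational
interpolant of Shepard type \cite{shepard}. To our knowledge, the use of this
restriction to obtain \eqref{eq:argmin} is new. Our proofs invoke no result
from any of these papers.

\subsection*{Outline}
Section \ref{sec:exact} contains the complete proof for constant and for
polynomial pieces, followed by examples. Section \ref{sec:sample}, which the
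proof does not need, addresses two points that matter for the numerical scheme
of \cite{hkl}: the degree of $p$ and its growth around the minimizer.

\section{Exact representations}\label{sec:exact}

\subsection*{Notation and definitions}
An equality such as \eqref{eq:argmin} means that $f(\x)$ is the \emph{unique}
global minimizer of $p(\x,\cdot)$. Let $\X\subset\R^n$ be any set, let
$g_1,\ldots,g_N\in\R[\x]$, and put
\begin{equation}\label{eq:cells}
\X_k:=\{\x\in\X \mid g_k(\x)<g_i(\x)\ \text{ for all } i\ne k\},
\qquad k=1,\ldots,N.
\end{equation}
We assume $N\ge2$, because a single polynomial piece $h$ is represented by
$(y-h(\x))^2$. Fix $M\in\R[\x]$ such that $M>|g_i|$ on $\X$ for all $i$. The
choice $M=1+\sum_j g_j^2$ always works, and $M$ can be a constant if $\X$ is
bounded. The weights $a_i:=M-g_i$ then satisfy
\begin{equation}\label{eq:weights}
0<a_i(\x)<a_k(\x)\qquad\text{for all }\x\in\X_k\text{ and }i\ne k.
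\end{equation}

\subsection{Piecewise constant functions}
For distinct real numbers $c_1,\ldots,c_N$, define
\[
L_i(y):=\prod_{j\ne i}\frac{y-c_j}{c_i-c_j},\qquad
S(y):=\sum_{i=1}^N L_i(y)^2,\qquad
Q(\x,y):=\sum_{i=1}^N a_i(\x)\,L_i(y)^2.
\]

\begin{thm}\label{thm:main}
Suppose that $f:\X\to\R$ equals $c_k$ on $\X_k$ for each $k$, where
$c_1,\ldots,c_N$ are distinct. Then the polynomial $p:=(S-2)\,Q$ satisfies
\[
f(\x)=\arg\min_{y\in\R}\,p(\x,y)\qquad\text{for all }
\x\in\bigcup_{k=1}^N\X_k.
\]
\end{thm}

\begin{proof}
Fix $\x\in\X_k$ and write $a_i$ for $a_i(\x)$. At $y=c_k$ we have $S=1$ and
$Q=a_k$, so $p(\x,c_k)=-a_k$. Now let $y\ne c_k$. Then $L_i(y)\neq0$ for some
$i\ne k$: take $i=j$ if $y$ is a node $c_j$, and any $i\neq k$ otherwise. Hence
\eqref{eq:weights} gives $0<Q<a_kS$, and so
\[
p(\x,y)\,=\,QS-2Q\,>\,\frac{Q^2}{a_k}-2Q\,=\,\frac{(Q-a_k)^2}{a_k}-a_k
\,\ge\,-a_k.\qedhere
\]
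\end{proof}

\subsection{Piecewise polynomial functions}
For $h_1,\ldots,h_N\in\R[\x]$, define
\[
D:=\prod_{j<m}(h_j-h_m),\qquad
\ell_i:=\prod_{j\ne i}(y-h_j)\prod_{\substack{j<m\\ j,m\ne i}}(h_j-h_m),
\]
with empty products equal to $1$. The zero set $\A$ of $D$ consists of the
points where two of the $h_i$ agree.

\begin{cor}\label{cor:poly}
Suppose that $f:\X\to\R$ equals $h_k$ on $\X_k$ for each $k$. Then the
polynomial
\[
\tilde p:=\Big(\sum_{i=1}^N\ell_i^2-2D^2\Big)\sum_{i=1}^N a_i\,\ell_i^2
\]
satisfies $f(\x)=\arg\min_{y\in\R}\tilde p(\x,y)$ for all
$\x\in\bigcup_k\X_k\setminus\A$. If $N=2$, the set $\A$ need not be removed.
\end{cor}

\begin{proof}
Fix $\x\in\X_k\setminus\A$ and take the distinct nodes $c_i:=h_i(\x)$. Then
$\ell_i(\x,y)=\pm D(\x)L_i(y)$, so $\tilde p(\x,\cdot)=D(\x)^4\,p(\x,\cdot)$.
Since $D(\x)^4>0$, Theorem \ref{thm:main} shows that the unique minimizer is
$c_k=f(\x)$. If $N=2$ and $\x\in\X_k\cap\A$, then
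$\tilde p(\x,y)=2(a_1(\x)+a_2(\x))(y-f(\x))^4$, whose unique minimizer is again
$f(\x)$.
\end{proof}

This proves Theorem 2.1 and Corollary 2.2 of \cite{hkl}. The case $N=2$,
$g_1=-g$, $g_2=0$ also gives Lemma 2.3 of \cite{hkl}, without the restriction
$|g|<1$ made there.

\begin{ex}\label{ex:sign}
For the sign function on $\X=(-1,1)$, take $(g_1,g_2)=(-x,x)$,
$(c_1,c_2)=(1,-1)$ and $M=1$. We obtain
$p(x,y)=\frac14(y^2-3)(y^2+2xy+1)$. The polynomial of \cite[Example 2]{hkl} is
$4p(2x,y)+4$.
\end{ex}

\begin{ex}\label{ex:relu}
With $(g_1,g_2)=(-x,0)$, $(h_1,h_2)=(x,0)$ and $M=1+x^2$, we obtain
\[
\tilde p(x,y)=\big(y^2+(y-x)^2-2x^2\big)
\big((1+x+x^2)\,y^2+(1+x^2)(y-x)^2\big).
\]
As $\tilde p(0,y)=4y^4$, its argmin is $\max\{x,0\}$ for every $x\in\R$.
\end{ex}

\begin{rem}[Moving nodes]
The proof of Corollary \ref{cor:poly} relies on $M$ being independent of the
nodes. The constant $K$ in \eqref{eq:hermite} lacks this property. Indeed, with
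the data of Example \ref{ex:relu}, $x>0$ and $y=tx$, expression
\eqref{eq:hermite} becomes $-x(3t^2-2t^3)+Kx^4t^2(1-t)^2$. If $Kx^3<1$, its
value $-5x+4Kx^4$ at $t=-1$ is below its value $-x$ at the intended minimizer
$t=1$. So deriving the corollary from \eqref{eq:hermite} takes an additional
step, in which $K$ is made to depend on $\x$.
\end{rem}

The last example shows that the two remaining restrictions cannot be lifted in
general, whatever the construction.

\begin{ex}\label{ex:sharp}
Let $\X=(-1,1)^2$ and $(g_1,g_2,g_3)=(-x_1,x_2,-x_2)$. Suppose that a
polynomial $p$ has argmin $0$ on $\X_2$ and argmin $1$ on $\X_3$. A point
$(t,s)\in\X$ with $t<0$ lies in $\X_2$ if $s<0$ and in $\X_3$ if $s>0$. Letting
$s\to0$ from both sides gives $p((t,0),0)=p((t,0),1)$ for $-1<t<0$. Both sides
are polynomials in $t$, so they agree for all $t$. Thus $1$ is not the unique
minimizer at any of the points $(t,0)\in\X_1$, $0<t<1$.

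Taking $(c_1,c_2,c_3)=(1,0,1)$ shows that the values in Theorem \ref{thm:main}
must be assumed distinct. In particular, merging cells with equal values need
not give a partition of the form \eqref{eq:cells}. Taking
$(h_1,h_2,h_3)=(1+x_2,0,1)$ shows that the exceptional set in Corollary
\ref{cor:poly} cannot be dropped when $N=3$.
\end{ex}

\section{Complements for the sample-based formulation}\label{sec:sample}

\subsection{Degree of the representation}
The theorem of \cite{hkl} states no degree bound, but the degree in $y$ governs
the size of the semidefinite programs solved there. This degree is $2N$ in
\eqref{eq:hermite} and $4N-4$ in Theorem \ref{thm:main}. Completing squares in
a different way recovers the value $2N$, still without calculus.

Let $\omega(y):=\prod_i(y-c_i)$. The polynomial $1-S$ has degree exactly $2N-2$
and vanishes at the nodes. Hence $1-S=2\omega r$ for a nonzero $r\in\R[y]$ of
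degree $N-2$.

\begin{lem}\label{lem:degree}
Theorem \ref{thm:main} remains true if $p$ is replaced by
\[
p^*(\x,y):=\sum_{i=1}^N\big(M(\x)+g_i(\x)\big)
\big(L_i(y)+r(c_i)\,\omega(y)\big)^2.
\]
The degree of $p^*$ in $y$ is at most $2N$. If $M$ is constant, its degree in
$\x$ is at most $\max_i\deg g_i$.
\end{lem}

\begin{proof}
Since $\deg r<N$, we have $r=\sum_i r(c_i)L_i$. Therefore
$\kappa:=\sum_i r(c_i)^2$ is positive, and
\[
\sum_{i=1}^N\big(L_i+r(c_i)\,\omega\big)^2
=S+2\omega r+\kappa\,\omega^2=1+\kappa\,\omega^2.
\]
Fix $\x\in\X_k$ and put $b_i:=M(\x)+g_i(\x)$, so that $0<b_k<b_i$ for $i\ne k$.
At the nodes, $p^*(\x,c_i)=b_i$. At every other point,
$p^*(\x,y)\ge b_k(1+\kappa\,\omega(y)^2)>b_k$. Hence $c_k$ is the unique
minimizer. The degree bounds can be read off the formula.
\end{proof}

\subsection{Quadratic growth}
Given $\alpha>0$, a polynomial $p$ satisfies the constraints of the program
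\cite[(3.3)]{hkl} with zero slack if, at each sample point $\x$,
\begin{equation}\label{eq:growth}
p(\x,y)-p(\x,f(\x))\,\ge\,\alpha\,(y-f(\x))^2\qquad\text{for all }y\in\R.
\end{equation}

\begin{lem}
For any $\alpha>0$ and any finite set of points in $\bigcup_k\X_k$, a positive
multiple of the polynomial $p$ of Theorem \ref{thm:main} satisfies
\eqref{eq:growth} at all these points. The same holds for $\tilde p$ if the
points lie outside $\A$.
\end{lem}

\begin{proof}
Fix $\x\in\X_k$. Expanding both sides shows that
\[
a_k\big(p(\x,y)-p(\x,c_k)\big)=(Q-a_k)^2+Q\sum_{i\ne k}(a_k-a_i)L_i^2.
\]
The polynomials $L_i$, $i\ne k$, have a simple zero at $c_k$ and no other
common zero, and $Q(\x,\cdot)>0$ on $\R$. So the last term is $(y-c_k)^2$ times
a univariate polynomial that is positive on $\R$. Such a polynomial has a
positive minimum, which gives \eqref{eq:growth} with some constant
$\alpha_\x>0$. It remains to multiply $p$ by the largest of the finitely many
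ratios $\alpha/\alpha_\x$. For $\tilde p$, use
$\tilde p(\x,\cdot)=D(\x)^4p(\x,\cdot)$ with the nodes $c_i=h_i(\x)$.
\end{proof}

\section{Discussion and conclusion}

The representation theorem of \cite{hkl} comes down to the inequality
$0<Q<a_kS$ and the nonnegativity of one square. The argument applies on any
domain and passes unchanged to polynomial pieces. The product formula has a
higher degree in $y$ than the original construction when $N\ge3$, and for
constant pieces Lemma \ref{lem:degree} removes this cost in a few more lines.
We have not determined the smallest possible degree. Example \ref{ex:sharp}
also raises the question of which semi-algebraic partitions, beyond those of
the form \eqref{eq:cells}, admit an exact representation.

\begin{thebibliography}{9}

\bibitem{hkl}
D. Henrion, M. Korda, J. B. Lasserre. Polynomial argmin for recovery and
approximation of multivariate discontinuous functions. arXiv:2302.06945, 2023
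(revised version).

\bibitem{lt}
J. Lu, K. Thicke. Orbital minimization method with $\ell^1$ regularization.
J. Comput. Phys. 336:87--103, 2017. arXiv:1605.01036.

\bibitem{marx}
S. Marx, E. Pauwels, T. Weisser, D. Henrion, J. B. Lasserre. Semi-algebraic
approximation using Christoffel--Darboux kernel. Constructive Approximation
54:391--429, 2021.

\bibitem{mgc}
F. Mauri, G. Galli, R. Car. Orbital formulation for electronic-structure
calculations with linear system-size scaling. Phys. Rev. B 47:9973--9976, 1993.

\bibitem{odgm}
P. Ordej\'on, D. A. Drabold, M. P. Grumbach, R. M. Martin. Unconstrained
minimization approach for electronic computations that scales linearly with
system size. Phys. Rev. B 48:14646--14649, 1993.

\bibitem{shepard}
D. Shepard. A two-dimensional interpolation function for irregularly-spaced
data. Proc. 23rd ACM National Conference, 517--524, 1968.

\end{thebibliography}

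\end{document}
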